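# Sharp Independence Conditions for Non-Negative Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plumbley showed that, for a noiseless mixture of $n$ mutually independent, non-negative, well-grounded sources of finite variance, any rotation that makes the pre-whitened observations non-negative also separates the sources. We determine how much independence this test requires. For $n\ge3$, mutual independence can be replaced by $k$-wise independence, with no further assumption, if and only if $k\ge\lfloor n/2\rfloor+2$. For sparse sources, each exactly zero with probability greater than $1/2$, three-wise independence is enough in every dimension, whereas pairwise independence is not. For sources with a fixed common distribution, the required order stays bounded as $n$ grows if the support reaches twice the mean, and grows linearly otherwise.

**Index Terms**

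Independent component analysis, Non-negative sources, $k$-wise independence, Sparse coding, Identifiability.

## I. INTRODUCTION

NON-NEGATIVITY offers a simple test for source separation. By a theorem of Plumbley [1], if the sources are mutually independent, non-negative and well-grounded, then a rotation of the pre-whitened observations recovers them exactly when its outputs are non-negative. Later work has given geometric conditions on the joint support of dependent sources, notably the *sufficiently scattered* condition [2], [3], but this condition is NP-hard to check in general [2].

In this letter we keep the other assumptions of [1], but suppose only that every $k$ of the $n$ sources are independent. We show that the test remains valid for $k\ge\lfloor n/2\rfloor+2$, and that this bound is the best possible for every $n\ge3$. Simple conditions on the individual sources reduce $k$ to a value that does not depend on $n$. In particular, $k=3$ suffices if each source is zero more than half of the time. We give counterexamples showing how far each bound is sharp, and a cost function for sources that are only known to be bounded on one side.

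## II. PROBLEM STATEMENT

Let $\mathbf s=[s_1,\dots,s_n]^T$, $n\ge2$, be a vector of sources with finite non-zero variances, which we scale to one. Following [1], a source is *non-negative* if $\Pr(s_j<0)=0$, and *well-grounded* if $\Pr(s_j<\delta)>0$ for every $\delta>0$. We assume both properties throughout, except in Corollary 1. The means $\bar s_j$ are then positive.

The sources are *$k$-wise independent* if every set of at most $k$ of them is mutually independent. Thus mutually independent sources are $k$-wise independent for every $k$. We always take $k\ge2$, so $\mathbf s$ has covariance $\mathbf I_n$.

We observe $\mathbf z=\mathbf{As}$, where $\mathbf A$ is an $m\times n$ matrix of rank $n$. Without removing the mean, we form $\mathbf x=\mathbf{Qz}$ with covariance $\mathbf I_n$, and then $\mathbf y=\mathbf{Wx}$ with $\mathbf W$ orthonormal. Hence $\mathbf y=\mathbf{Us}$, where $\mathbf U=\mathbf{WQA}$ ranges over all $n\times n$ orthonormal matrices. We say that the non-negativity test is *valid* for $\mathbf s$ if permutation matrices are the only such $\mathbf U$ for which $\mathbf{Us}$ is non-negative with probability 1. Otherwise the test *fails*.

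We shall use the relative deviations $r_j=s_j/\bar s_j-1$, together with

$$\rho_j=\frac{\operatorname{ess\,sup}s_j}{\bar s_j},\qquad \theta_j=E\min(r_j^2,|r_j|),\qquad \theta=\min_j\theta_j. \tag{1}$$

We call $\rho_j\in(1,\infty]$ the *reach* of the source. Since $Er_j=0$ and $r_j\ge-1$, we have $0<\theta_j\le E|r_j|\le2$. We write $|\mathbf v|$ for the Euclidean norm, $\mathbf v_B$ for the restriction of $\mathbf v$ to an index set $B$, and $\mathbf 1$ for the vector of ones.

## III. MAIN THEOREM

We begin by reducing the problem to an inequality for a single output. For $\mathbf v\in\mathbb R^n$ let

$$D(\mathbf v)=\operatorname{ess\,sup}\,(-\mathbf v^T\mathbf r).$$

The variable $\sum_jv_js_j/\bar s_j=\mathbf 1^T\mathbf v+\mathbf v^T\mathbf r$ is non-negative with probability 1 iff $D(\mathbf v)\le\mathbf 1^T\mathbf v$. In that case we call $\mathbf v$ *admissible*. We call $\mathbf v$ *mixed* if it has at least two non-zero entries. Our first lemma is the second-order cone argument of Huang, Sidiropoulos and Swami [2], applied to sources scaled by their means.

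**Lemma 1:** If $\mathbf 1^T\mathbf v>|\mathbf v|$ for every admissible mixed $\mathbf v$, then the test is valid. In particular, it is valid if

$$D(\mathbf v)>|\mathbf v|\quad\text{for every mixed }\mathbf v. \tag{2}$$

*Proof:* Let $\mathbf U$ be orthonormal with $\mathbf{Us}$ non-negative. The vectors $\mathbf v^{(i)}$ with entries $u_{ij}\bar s_j$ are admissible, and

$$\sum_i(\mathbf 1^T\mathbf v^{(i)})^2=|\mathbf U\bar{\mathbf s}|^2=|\bar{\mathbf s}|^2=\sum_i|\mathbf v^{(i)}|^2. \tag{3}$$

If $\mathbf v^{(i)}$ is not mixed, its one non-zero entry is positive, so $\mathbf 1^T\mathbf v^{(i)}=|\mathbf v^{(i)}|$. A mixed $\mathbf v^{(i)}$ would therefore make the left side of (3) larger than the right. So each row of $\mathbf U$ has a single non-zero entry, equal to $+1$, and $\mathbf U$ is a permutation matrix. ∎

To bound $D(\mathbf v)$ from below we reweight the distribution by non-negative functions of low degree, a standard device in the study of $k$-wise independence [4], [5]. A *weight of degree $d$* on a block $B\subseteq\{1,\dots,n\}$ is a non-negative function $w$ of $\mathbf r_B$, with $Ew>0$, that is a finite sum of bounded functions of at most $d$ coordinates each. For a given $\mathbf v$, its *gain* is

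$$G(w)=-\frac{E[w\,\mathbf v_B^T\mathbf r_B]}{Ew}.$$

**Lemma 2:** Let the sources be $k$-wise independent. If $w_1,\dots,w_L$ are weights on disjoint blocks, with degrees summing to at most $k-1$, then $D(\mathbf v)\ge\sum_lG(w_l)$.

*Proof:* Put $w=\prod_lw_l$. Both $w$ and each $wr_j$ are finite sums of integrable functions of at most $k$ sources. Their expectations, and the gains $G(w_l)$, may therefore be computed as if the sources were mutually independent. This gives $Ew=\prod_lEw_l>0$. It also gives $E[wr_j]/Ew=E[w_lr_j]/Ew_l$ if $j$ is in block $l$, and $E[wr_j]=0$ if $j$ is in no block. Hence

$$\sum_lG(w_l)=\frac{E[w\,(-\mathbf v^T\mathbf r)]}{Ew}\le D(\mathbf v).\qquad ∎$$

The simplest weights are indicators, of degree one, on a block $\{j\}$. By well-groundedness, the indicator of $r_j<-1+\delta$ is a weight, and its gain tends to $v_j$ as $\delta\to0$. If $v_j<0$ and $a<\rho_j$, the indicator of $r_j>a-1$ has gain at least $(a-1)|v_j|$.

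We say that we *pin* source $j$ when we use one of these weights in Lemma 2 and pass to the limit. Pinning costs one degree. It contributes $v_j$ if $v_j\ge0$, and at least $(\rho_j-1)|v_j|$ if $v_j<0$. In particular it contributes at least $|v_j|$ whenever $\rho_j\ge2$.

**Lemma 3:** Suppose that $\rho_j\ge2$ for all $j$, and that the sources are $k$-wise independent with

$$k\ge\min\left(\lfloor\sqrt n\rfloor+2,\ 3+17/\theta\right). \tag{4}$$

Then (2) holds.

*Proof:* Let $\mathbf v$ be mixed, and scale it so that $|\mathbf v|=1$.

Suppose first that $k\ge\lfloor\sqrt n\rfloor+2$. Put $d=\lfloor\sqrt n\rfloor+1\le n$, order the entries so that $|v_1|\ge\dots\ge|v_n|$, and let $\tau=|v_d|$. Pinning the first $d$ sources gives $D(\mathbf v)\ge H$, where $H=\sum_{j\le d}|v_j|$. If $\tau=0$, then $H>1$ because $\mathbf v$ is mixed. Otherwise $d^2>n$ gives

$$H^2\ge\sum_{j\le d}v_j^2+d(d-1)\tau^2>\sum_{j\le d}v_j^2+(n-d)\tau^2\ge1.$$

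Now suppose that $k\ge3+17/\theta$. Call $j$ *large* if $|v_j|\ge\theta/6$, and *small* if $0<|v_j|<\theta/6$. If more than $6/\theta$ indices are large, pinning $\lfloor6/\theta\rfloor+1$ of them gives $D(\mathbf v)>1$. We may thus assume that at most $6/\theta$ are large.

We divide the small indices into blocks, in the manner used for Rademacher sums in [6]. Add them one at a time, starting a new block whenever $|\mathbf v_B|^2$ would exceed $\theta/4$. A small index has $v_j^2<\theta^2/36\le\theta/18$, so every block but the last has $|\mathbf v_B|^2>7\theta/36$. There are therefore at most $1+36/(7\theta)$ blocks.

Let $h_j=\min(r_j,1)$ and $g_j=h_j-Eh_j$. Then $|h_j|\le1$ and $h_j^2\le h_jr_j=\min(r_j^2,|r_j|)$. Using $Er_j=0$ we obtain

$$Eg_j=0,\qquad E[g_jr_j]=\theta_j,\qquad Eg_j^2\le\theta_j,$$

$$\left|E[g_j^2r_j]\right|=\left|E[h_jr_j(h_j-2Eh_j)]\right|\le3\theta_j.$$

On each block take the weight of degree two

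$$w_B=\Big(1-\sum_{j\in B}\frac{2v_j}{\theta_j}\,g_j\Big)^2.$$

Since $k\ge3$, expanding the square gives $1\le Ew_B\le1+4|\mathbf v_B|^2/\theta\le2$ and, for $j\in B$,

$$-v_jE[w_Br_j]=4v_j^2-\frac{4v_j^3}{\theta_j^2}E[g_j^2r_j]\ge4v_j^2-\frac{12|v_j|^3}{\theta}>2v_j^2.$$

Hence $G(w_B)>|\mathbf v_B|^2$. We also pin each large index, which contributes at least $|v_j|$. This exceeds $v_j^2$, since $\mathbf v$ is a mixed unit vector. The total degree is at most

$$\frac6\theta+2\Big(1+\frac{36}{7\theta}\Big)\le2+\frac{17}\theta\le k-1,$$

so Lemma 2 gives $D(\mathbf v)>\sum_jv_j^2=1$. ∎

For sparse sources a single quadratic weight can handle all the coordinates at once.

**Lemma 4:** Inequality (2) holds if the sources are three-wise independent and $\Pr(s_j=0)>1/2$ for all $j$. It also holds if they are four-wise independent and $\Pr(s_j=0)\ge1/2$ for all $j$.

*Proof:* Let $p_j=\Pr(s_j>0)\le1/2$. Put $g_j=1$ if $s_j>0$, and $g_j=-p_j/(1-p_j)$ otherwise. Then $|g_j|\le1$, $Eg_j=0$ and $E[g_jr_j]=E[g_js_j]/\bar s_j=1$. For a block $B$ with $\mathbf v_B\ne\mathbf 0$, put $a_j=v_j/|\mathbf v_B|$ and, with all sums over $B$,

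$$w=\Big(1-\sum_ja_jg_j\Big)^2+\sum_ja_j^2(1-g_j^2)=2-2\sum_ja_jg_j+\sum_{j\ne l}a_ja_lg_jg_l. \tag{5}$$

The first form shows that $w\ge0$. The second, with three-wise independence, gives $Ew=2$ and $E[wr_j]=-2a_j$ for $j\in B$. So $w$ is a weight of degree two with gain $|\mathbf v_B|$.

Let $\mathbf v$ be a mixed unit vector, and choose $j$ with $v_j\ne0$. In the four-wise case, note that $\rho_j\ge1/p_j\ge2$. Pinning $j$ and using (5) on the block $B$ of all other indices gives $D(\mathbf v)\ge|v_j|+|\mathbf v_B|>1$.

In the three-wise case take $B=\{1,\dots,n\}$, and suppose that $D(\mathbf v)\le1$. Then $w(1+\mathbf v^T\mathbf r)$ is non-negative with mean zero, so it vanishes with probability 1. On the event $s_j=0$ we have $|g_j|<1$, because $p_j<1/2$, and so $w>0$ by (5). Thus $1+\mathbf v^T\mathbf r=0$ almost surely on this event. Pairwise independence now gives

$$0=E[1+\mathbf v^T\mathbf r\mid s_j=0]=1-v_j,$$

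which is impossible for a mixed unit vector. ∎

These lemmas lead to our main result.

**Theorem 1:** Let $s_1,\dots,s_n$ be non-negative, well-grounded, $k$-wise independent sources of unit variance. Suppose that at least one of the following holds:

(a) $k\ge\lfloor n/2\rfloor+2$;

(b) $\rho_j\ge2$ for all $j$, and $k\ge\min(\lfloor\sqrt n\rfloor+2,\ 3+17/\theta)$;

(c) $k\ge3$ and $\Pr(s_j=0)>1/2$ for all $j$, or $k\ge4$ and $\Pr(s_j=0)\ge1/2$ for all $j$;

(d) $k\ge2$ and $\rho_j=\infty$ for all $j$.

Then, for orthonormal $\mathbf U$, the output $\mathbf{Us}$ is non-negative with probability 1 if and only if $\mathbf U$ is a permutation matrix.

*Proof:* Permutations preserve non-negativity, so it remains to check the hypothesis of Lemma 1. Lemmas 3 and 4 do this in cases (b) and (c).

For the other cases, let $\mathbf v$ be admissible and mixed. If it has no negative entry, then $\mathbf 1^T\mathbf v>|\mathbf v|$ at once, so suppose that it has one. In case (d), pinning that source gives $D(\mathbf v)=\infty$, contradicting admissibility.

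In case (a), put $d=\lfloor n/2\rfloor+1\le k-1$ and $q=n-d<d$. If $\mathbf v$ had at most $d$ positive entries, pinning them would give $D(\mathbf v)\ge\sum_{v_j>0}v_j>\mathbf 1^T\mathbf v$. So, ordering the entries as $v_1\ge\dots\ge v_n$, we have $v_{d+1}>0>v_n$.

Let $\tau=v_d>0$ and $H=\sum_{j\le d}v_j$. Pinning the first $d$ sources gives $\mathbf 1^T\mathbf v\ge D(\mathbf v)\ge H$, so the last $q$ entries have non-negative sum. At most $q-1$ of them are positive, and each is at most $\tau$. The negative entries therefore have absolute values summing to at most $(q-1)\tau$. It follows that

$$\sum_{j>d}v_j^2\le(q-1)\tau^2+(q-1)^2\tau^2=q(q-1)\tau^2<d(d-1)\tau^2,$$

and hence

$$(\mathbf 1^T\mathbf v)^2\ge H^2\ge\sum_{j\le d}v_j^2+d(d-1)\tau^2>|\mathbf v|^2.$$

Since $\mathbf 1^T\mathbf v\ge H>0$, this completes the proof. ∎

Case (a) contains the theorem of [1], and its hypothesis is strictly weaker for every $n\ge5$. In all four cases, the reconstruction error $J_2=\sum_iE[\min(y_i,0)^2]$ of [1] vanishes only at separation.

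Plumbley also asked whether a bounded minimum could replace non-negativity and well-groundedness. For mutually independent sources, the endpoint contrast of Lee, Vrins and Verleysen [7] does this. Lemma 3 allows a similar conclusion under limited independence.

Write $\ell(y)=Ey-\operatorname{ess\,inf}y$. If a real source is bounded on at least one side, we may choose its sign so that $\ell(s_j)\le\ell(-s_j)$. Then $s_j'=s_j-\operatorname{ess\,inf}s_j$ is non-negative and well-grounded, with mean $\ell(s_j)$ and reach $1+\ell(-s_j)/\ell(s_j)\ge2$.

**Corollary 1:** Let $s_1,\dots,s_n$ be real sources of unit variance, each bounded on at least one side, with signs chosen as above. Suppose that they are $k$-wise independent, where $k$ satisfies (4) with $\theta$ computed from $\mathbf s'$. For orthonormal $\mathbf U$ and $\mathbf y=\mathbf{Us}$, let $J(\mathbf U)=\sum_i\ell(y_i)^2$. Then every permutation matrix minimizes $J$, and every global minimizer is a permutation matrix up to signs.

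*Proof:* Define $D$ using $\mathbf s'$, and let $\mathbf v^{(i)}$ have entries $u_{ij}\ell(s_j)$, so that $\ell(y_i)=D(\mathbf v^{(i)})$. If $\mathbf v^{(i)}$ is not mixed, pinning gives $D(\mathbf v^{(i)})\ge|\mathbf v^{(i)}|$. If it is mixed, Lemma 3 gives strict inequality. Hence $J(\mathbf U)\ge\sum_i|\mathbf v^{(i)}|^2=\sum_j\ell(s_j)^2$. Permutation matrices attain this finite bound, and no matrix with a mixed row does. ∎

## IV. CONVERSE THEOREM

We now construct sources for which the test fails. Recall that, by inclusion–exclusion, $\{0,1\}$-valued variables $b_j$ are $k$-wise independent with mean $p$ iff $E\prod_{j\in S}b_j=p^{|S|}$ whenever $|S|\le k$. We need such variables with a small sum. As in [4], this reduces to matching the moments of a binomial distribution. See [5] for related constructions with $p=1/2$.

**Lemma 5:** Let $1\le k\le M\le n$ be integers, let $0<p<1$, and put $\Lambda=np/(1-p)$. If

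$$\sum_{l>M-k}\frac{(2\Lambda)^l}{l!}\le2, \tag{6}$$

then there are $k$-wise independent $b_1,\dots,b_n\in\{0,1\}$ of mean $p$ whose sum never exceeds $M$.

*Proof:* Let $\nu$ be the binomial distribution with parameters $n,p$, and let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Define $\nu'$ on $\{0,\dots,M\}$ by $\nu'(i)=\nu(i)$ for $i>k$, and

$$\nu'(i)=\nu(i)+\sum_{x>M}\nu(x)L_i(x),\qquad i\le k.$$

Then $\nu'$ and $\nu$ give the same integral to every polynomial of degree at most $k$. For integers $i\le k<x\le n$,

$$|L_i(x)|=\binom xi\binom{x-i-1}{k-i}\le\binom xi2^{x-i-1},$$

$$\nu(x)\binom xi=\nu(i)\binom{n-i}{x-i}\Big(\frac p{1-p}\Big)^{x-i}\le\nu(i)\frac{\Lambda^{x-i}}{(x-i)!}.$$

By (6), $\sum_{x>M}\nu(x)|L_i(x)|\le\nu(i)$, so $\nu'$ is a probability distribution. Draw $T$ from $\nu'$, and let $\mathbf b$ indicate a uniformly random set of $T$ indices. For $|S|=i\le k$ we get $E\prod_{j\in S}b_j=E\binom Ti/\binom ni=p^i$. ∎

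**Theorem 2:** In each of the following cases there are $n$ identically distributed, non-negative, well-grounded, $k$-wise independent sources of unit variance for which the test fails.

(a) $n\ge3$ and $k=\lfloor n/2\rfloor+1$.

(b) The common distribution is any prescribed $F$ of this kind with reach $\rho<2$, and $2\le k\le cn$, where $c>0$ depends only on $\rho$.

(c) $n\ge16$ is a power of $4$, the reach is exactly $2$, and either $k=\sqrt n$, or $k=\sqrt n/2$ and $\theta=1/(34k)$.

(d) $n=4$, $k=3$ and $\Pr(s_j=0)=1/2$; or, for any integer $N\ge2$, $n=2N$, $k=2$, $\Pr(s_j=0)=1-1/N$ and the reach is $N$.

*Proof:* A common positive scale factor affects neither the test nor (1), so we need not normalize the variance. Let $\mathbf R_n=(2/n)\mathbf 1\mathbf 1^T-\mathbf I_n$. This matrix is orthonormal, and its diagonal is negative for $n\ge3$. Moreover,

$$\mathbf R_n\mathbf s\ge\mathbf 0\iff\sum_js_j\ge\frac n2\max_js_j. \tag{7}$$

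(a) We use a distribution of the type constructed in [4, Sec. 6.5]. For small $p>0$, define $\pi_{k-1},\dots,\pi_0$ in turn by

$$\pi_i=p^i-p^k-\sum_{l=i+1}^{k-1}\binom{n-i}{l-i}\pi_l. \tag{8}$$

By downward induction $\pi_i=p^i+O(p^{i+1})$ as $p\to0$, so we may fix $p$ with every $\pi_i$ positive. Let the random set $Z$ equal $\{1,\dots,n\}$ with probability $p^k$, and equal each set of size $i<k$ with probability $\pi_i$. By (8) these probabilities sum to one, and $\Pr(Z\supseteq S)=p^{|S|}$ for $|S|\le k$.

Put $s_j=0$ for $j\in Z$ and $s_j=1$ otherwise. These sources are $k$-wise independent and well-grounded. Either all of them are zero, or at least $n/2$ of them equal one. In both events (7) gives $\mathbf R_n\mathbf s\ge\mathbf 0$.

(b) Scale $F$ to have mean one, and let $f:[0,1)\to[0,\rho]$ be its quantile function, with $f(0)=0$. Put $\gamma=1-\rho/2$, and fix an integer $q\ge4/\gamma$. Since $f$ is non-decreasing with integral one,

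$$\frac1q\sum_{a=0}^{q-1}f(a/q)\ge1-\frac\rho q\ge1-\frac\gamma2. \tag{9}$$

Choose $c\in(0,1)$ with $c\log(eq/c)<\gamma^2/8$, and let $2\le k\le cn$. Note that $n\ge3$.

A random vector $\mathbf X\in\{0,\dots,q-1\}^n$ has uniform, $k$-wise independent entries iff $\Pr(X_j=a_j\text{ for }j\in S)=q^{-|S|}$ for all $|S|\le k$ and all non-zero $a_j$. The number of these linear equations is

$$L=\sum_{i\le k}\binom ni(q-1)^i\le(eqn/k)^k\le(eq/c)^{cn}<e^{n\gamma^2/8}.$$

They have a non-negative solution, the uniform distribution, and hence one with at most $L$ atoms, as in [8]. Let $\mathbf X$ have such a distribution.

Take $\mathbf t$ uniform on $\{0,\dots,q-1\}^n$, and write $\oplus$ for addition modulo $q$. For each atom $\mathbf a$, the variables $f((a_j\oplus t_j)/q)$ are mutually independent and lie in $[0,2]$. By (9) and Hoeffding's inequality,

$$\Pr\Big(\sum_jf\big((a_j\oplus t_j)/q\big)<(1-\gamma)n\Big)\le e^{-n\gamma^2/8}.$$

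By the union bound we can fix a $\mathbf t$ for which this event occurs at no atom. Put

$$s_j=f\Big(\frac{(X_j\oplus t_j)+V_j}{q}\Big),$$

where the $V_j$ are uniform on $[0,1)$, and independent of each other and of $\mathbf X$. The $s_j$ are $k$-wise independent with distribution $F$. Since $f$ is non-decreasing, $\sum_js_j\ge(1-\gamma)n=\rho n/2$, so (7) applies.

(c) We apply Lemma 5 with $M=\sqrt n$. For $k=M$, take $p$ so small that $\Lambda\le1/2$, so that the sum in (6) is at most $e-1$. For $k=M/2$, take $p=1/(34k)$, so that $\Lambda\le4k/33$. Each term of (6) then has $l>k$, and is at most $(2e\Lambda/l)^l\le(8e/33)^l\le(2/3)^l$. Thus (6) holds in both cases.

Put $s_j=1+\xi_jb_j$, where the $\xi_j$ are fair signs, independent of each other and of $\mathbf b$. These sources are $k$-wise independent and well-grounded, with reach $2$ and $\theta=p$. Let $\mathbf U$ be the $n\times n$ Kronecker power of $\mathbf R_4$. It is orthonormal, its entries are $\pm1/\sqrt n$, and $\mathbf U\mathbf 1=\mathbf 1$. Hence $y_i\ge1-\sum_jb_j/\sqrt n\ge0$ for every $i$.

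(d) For the first claim use the construction in (a) with $n=4$ and $p=1/2$, for which $(\pi_0,\pi_1,\pi_2)=(1/8,0,1/8)$.

For the second we adapt the classical pairwise independent mixture of permuted and constant vectors. Divide the sources into two groups of $N$. With probability $1-1/N$, set one uniformly chosen source in each group to one and the rest to zero, the two choices being independent. With probability $1/N$, give each group a constant value, which is one with probability $1/N$ and zero otherwise, independently for the two groups.

In either event, each source has mean $1/N$ and the two groups are independent. Two sources in the same group both equal one with overall probability $1/N^2$. The sources are therefore pairwise independent, with the stated distribution.

Let $\mathbf d$ equal $+1$ on the first group and $-1$ on the second, and let $\mathbf U=\mathbf I_n-\mathbf d\mathbf d^T/N$. This is an orthonormal matrix with negative entries. In the first event it fixes $\mathbf s$, and in the second it exchanges the values of the two groups. So $\mathbf{Us}$ is non-negative. ∎

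Parts (a) of the two theorems give the exact threshold $\lfloor n/2\rfloor+2$ for $n\ge3$. We also obtain the order of growth of the threshold for each fixed distribution.

**Corollary 2:** Let $F$ be a non-negative, well-grounded distribution of unit variance, with $\rho$ and $\theta$ as in (1). Let $K_n(F)$ be the least $k\ge2$ such that the test is valid for every $k$-wise independent vector of $n$ sources with distribution $F$. If $\rho\ge2$, then $K_n(F)\le\lceil3+17/\theta\rceil$ for all $n$. If $\rho<2$, then $cn<K_n(F)\le\lfloor n/2\rfloor+2$ for all $n$, with $c=c(\rho)>0$.

*Proof:* The upper bounds are Theorem 1(b) and (a), and the lower bound is Theorem 2(b). ∎

## V. DISCUSSION

Some familiar distributions illustrate the range of behaviour. Exponential sources need only pairwise independence. Sources uniform on an interval $[0,a]$ have $\rho=2$ and $\theta=1/3$, so $k=54$ suffices however many of them there are. If the pdf on $[0,a]$ is instead proportional to $s$, then $\rho=3/2$ and $k$ must grow linearly with $n$.

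Plumbley [1] expected sparse sources to be especially well suited to non-negative ICA, and Theorem 1(c) gives one precise sense in which they are. By Theorem 2(d), the strict bound $1/2$ cannot be relaxed for $k=3$. Nor does any fixed level of sparsity, or any finite lower bound on the reach, make pairwise independence sufficient in all dimensions. By Theorem 2(c), both terms in (4) have the right order in the worst case. We have not found the best constant in the term $17/\theta$ or the best $c$ in Corollary 2, and the case $k=\sqrt n+1$ is left open for the dimensions in Theorem 2(c).

The closest earlier results concern the geometry of the support. The hypothesis of Lemma 1 is a dual form of the sufficiently scattered condition [2], [3]. Inequality (2) is the uncorrelated case of the condition that Dorrell *et al.* [9, Thm. 2.1] obtained for a non-negative linear autoencoder to encode its sources separately. What is new here is the determination of the order of independence that forces these conditions, together with examples below that order in which the test itself fails. We remark that [9, Cor. 2.3] is phrased as a condition on pairs of sources. Theorem 2(d) and Lemma 1 show that even pairwise independence does not imply (2), so that corollary should be read as requiring all corners of the joint support, as in the sentence that follows it.

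Mesters and Zwiernik [10] and Ribot, Seigal and Zwiernik [11] have relaxed independence in a different way. In particular, [11] proves identifiability for sufficiently general, pairwise mean independent sources, by requiring a higher order cumulant of the outputs to have a prescribed pattern of zeros. Theorem 1 asks only that the outputs be non-negative. It applies to every joint distribution that meets its hypotheses, and needs no moments beyond the second.

Like the theorem of [1], our results concern exact distributions and noiseless observations. They give no bound on the sample size, and no guarantee that a learning algorithm will find a global minimum of either cost function.

## VI. CONCLUSIONS

We have studied the separation of non-negative, well-grounded sources of finite variance by pre-whitening and rotation, when the sources are only $k$-wise independent.

For $n\ge3$, non-negative outputs guarantee separation for all such sources exactly when $k\ge\lfloor n/2\rfloor+2$. For a fixed common distribution, a bounded $k$ suffices exactly when the support reaches twice the mean. For sources that are zero more than half of the time, the least order that suffices in all dimensions is three.
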